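# Competitive Ratios for Online Capacitated Coverage Maximization through Poisson Thinning

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Xu (2024), which states that an adaptive policy, SM-B, achieves a competitive ratio $\eta(\tau,b)$ for Online Capacitated Coverage Maximization. The theorem is false as stated. On an instance with two tasks, SM-B cannot meet its attenuation targets, and its ratio falls below $\eta$. We give a replacement policy under which every task receives an exact Poisson stream of offers. Its analysis consists of one thinning argument and one change of variable. It achieves $\eta(\tau,b)$ on all instances with capacity $b\le2$, and for every $b$ when no two tasks overlap heavily. In the remaining case we prove a weaker explicit ratio, and it stays open whether $\eta$ is attainable.

## 1. Introduction

In a crowdsourcing market, workers arrive one at a time and must be placed at once on tasks with limited budgets. A task values its team by the skills that the team covers. A standard policy solves a linear program and routes each worker at random according to the solution. It wastes every worker sent to a full task.

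Xu (2024) proposed recovering this waste by boosting the sampling probabilities of the tasks that remain available. Boosting makes the tasks dependent, and the analysis there does not account for the dependence. In this paper, we reuse wasted workers in a way that leaves each task with independent offers.

### 1.1. Main Model

We use the model of Xu (2023; 2024), *Online Capacitated Coverage Maximization* (**OCCM**), with unit-capacity workers. A bipartite graph $(I,J,E)$ joins tasks $I$ to $T=|J|$ worker types. Each task has capacity $b$. A task-skill pair $\lambda$ of task $i$ has a weight $w_\lambda\ge0$ and a set $\mathcal N_\lambda$ of neighbors of $i$ that possess the skill. The pair is *covered* if $i$ receives a worker from $\mathcal N_\lambda$.

**Arrivals.** In each of $T$ rounds, a worker of an independent, uniformly random type arrives. It is irrevocably rejected or assigned to one adjacent task with spare capacity. The objective is the expected weight of the covered pairs.

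### 1.2. Preliminaries

**Competitive Ratio (CR).** A policy has CR at least $\rho$ if its expected value is at least $\rho\cdot\mathrm{OPT}$, where OPT is the expected optimum in hindsight. Ratios quoted without an error term refer to $T\to\infty$.

**Benchmark Linear Program (LP).** Let $\Delta=\max_\lambda|\mathcal N_\lambda|$ and $\tau=1-\mathrm e^{-\Delta}$. The LP maximizes $\sum_\lambda w_\lambda y_\lambda$ over $x,y\ge0$ subject to

$$
y_\lambda\le\tau,\qquad y_\lambda\le x_\lambda:=\sum_{j\in\mathcal N_\lambda}x_{ij},\qquad x_i:=\sum_jx_{ij}\le b,\qquad \sum_ix_{ij}\le1,\qquad x_{ij}\le1-\frac1{\mathrm e}. \tag{1}
$$

Here $i$ in the second constraint is the task of $\lambda$, and $x_{ij}=0$ off $E$. We fix an optimal solution $(x,y)$.

**Lemma 1.** *The value of LP (1) is at least $(1-1/T)\,\mathrm{OPT}$.*

*Proof.* We may assume that the optimum uses each edge at most once. Its probabilities of using edges and covering pairs satisfy the three middle constraints. Any given $d$ types produce an arrival with probability

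$$1-(1-1/T)^{dT}\le1-\mathrm e^{-dT/(T-1)}\le\tfrac T{T-1}(1-\mathrm e^{-d}).$$

Taking $d\le\Delta$ and $d=1$ shows that scaling by $1-1/T$ secures the other two constraints. ☐

**The Target Ratios.** Put

$$
c=\frac1{\mathrm e-1},\qquad F(s)=\int_0^s\mathrm e^{-\tau u}\,\Pr\big[\mathsf{Pois}((b-\tau)u)\le b-1\big]\,du .
$$

Let $h$ solve

$$
h''=(h')^3h^{b-1}\mathrm e^{-bh-1}\frac{b^b}{(b-1)!},\qquad h(0)=0,\quad h'(0)=1, \tag{2}
$$

and let $H=h(1)$. The two ratios in Xu (2024) are

$$\kappa(\tau,b)=F(1),\qquad \eta(\tau,b)=\int_0^1F'(h(t))\,h'(t)\,dt=F(H).$$

Throughout, $\sigma$ is the time of the $b$-th point of a Poisson process of rate $b$. It has mean $1$ and variance $1/b$. We write $S(t)=\Pr[\sigma>t]$.

### 1.3. Overview of Algorithms and Techniques

**The Policies SM-A and SM-B.** The non-adaptive policy SM-A offers an arrival of type $j$ to task $i$ with probability $x_{ij}$. The policy SM-B samples only among *safe* (available) tasks, in proportion to $x_{ij}$, and adds two attenuations guided by prescribed sequences $\phi_t,\psi_t$.

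- ATT-I declares tasks unsafe at random, so that each is safe in round $t$ with probability $\phi_t$.
- ATT-II rejects samples at random, so that an arrival of type $j$ is matched to a given safe task $i$ with probability $\psi_tx_{ij}$.

**The Policy SM-C (Algorithm 1).** Each worker draws a first choice as in SM-A, and possibly a second choice. Once a task has been a first choice $b$ times, its later workers overflow to their second choices. Overflows from different tasks are independent, but each begins at a random time. We thin each one into an exact Poisson process. To a task, the result looks like SM-A run over a longer horizon.

The policy takes a parameter $\mu$ that bounds the overflow rate between any two tasks. We call such a bound *admissible* (Section 3.1). The value $\mu=cb$ is always admissible.

### 1.4. Comparison against the Work of (Xu, 2024)

The benchmark LP and the balls-and-bins calculation in Lemma 2 come from Xu (2023; 2024). Our analysis dispenses with the auxiliary sequences, the induction on their feasibility, the simulation, and the Poisson approximation of Bernoulli sums. Equation (2) is used only to compare ratios.

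The error in Xu (2024) is in Inequality (12), within the proof of Lemma 2 there. It replaces $\Pr[k\text{ safe}\mid i\text{ safe}]$ by $\Pr[k\text{ safe}]$, but boosting can make the former larger. Feng et al. (2023) discuss positive correlation of this kind. Xu (2025, Example 1) exhibits it for unattenuated boosting on a four-cycle. Our counterexample uses the same graph and shows that the conclusion fails as well.

### 1.5. Main Contributions

**Theorem 1.** *[Sections 2 and 3] For every $b\ge1$ and every admissible $\mu$, SM-C achieves a CR of at least $F(H_\mu)-2/\sqrt T$, where*

$$
H_\mu=1-\frac c\mu\,\ln\mathsf E\big[\mathrm e^{-\mu(1-\sigma)^+}\big]>1 .
$$

*SM-A achieves a CR of at least $F(1)-2/\sqrt T$.*

**Theorem 2.** *[Section 4] We have $H>1$. Moreover, $H_\mu\ge H$, and hence SM-C achieves $\eta(\tau,b)$ for every $\tau$, in each of these cases:*

1. *$b\le2$ and $\mu=cb$, which covers every instance with these capacities;*
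2. *$b$ is arbitrary and the admissible parameter satisfies $\mu\le\sqrt b/10$.*

**Theorem 3.** *[Section 5] For all large $T$, there is an instance with $b=\Delta=1$ on which SM-B cannot meet its attenuation targets. If attenuation factors above one are replaced by one, its ratio on this instance is at most $\eta(\tau,1)$ minus a positive constant independent of $T$.*

**Remarks on Theorems 1–3.** (1) We recover the guarantee $\kappa$ for SM-A in full. The inequality $\eta\ge\kappa$, proved by induction in Xu (2024), reduces to $H>1$.

(2) Theorem 3 rules out a proof of the original statement about SM-B. **Our replacement does not restore its ratio in every case.** For $b\ge3$ on unrestricted instances, we prove only $F(H_{cb})$. This always exceeds $\kappa$ but can be less than $\eta$, as Table 1 shows. In particular, we do not recover the uniform bound $0.602$.

*Table 1.* Horizons and ratios at $\tau=1$. The values of $\kappa$ and $\eta$ are from Xu (2024).

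| $b$ | $H$ | $H_{cb}$ | $\kappa$ | $\eta$ | $F(H_{cb})$ |
|---|---|---|---|---|---|
| 1 | 1.1790 | 1.1929 | 0.6321 | 0.6924 | 0.6967 |
| 2 | 1.1295 | 1.1301 | 0.5808 | 0.6127 | 0.6128 |
| 3 | 1.1063 | 1.1006 | 0.5802 | 0.6042 | 0.6030 |
| 4 | 1.0923 | 1.0829 | 0.5826 | 0.6026 | 0.6008 |
| 5 | 1.0826 | 1.0709 | 0.5853 | 0.6027 | 0.6005 |

**Other Related Work.** Second choices in online stochastic matching go back to Feldman et al. (2009), and correlated sampling of the two choices to Manshadi et al. (2012). Splitting Poisson arrivals by their sampled choices is used by Huang and Shu (2021) and Feng et al. (2023). Thinning by uniform marks is classical (Lewis & Shedler, 1979).

For $b=1$, OCCM is edge-weighted matching, where better ratios are known. Brubach et al. (2020) obtain $0.705$. Feldman and Molina (2026) and Afshinmehr and Ashuri (2026) exceed $0.700$ even for arbitrary arrival rates. Feldman and Molina keep the availabilities of different tasks independent, whereas we make the offers to each single task independent.

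## 2. A Balls-and-Bins Lemma in Continuous Time

We first work in the *Poisson model*, in which each type arrives on $[0,1]$ as an independent Poisson process of rate one. A task may also receive *blank* offers, which use capacity and cover nothing.

Fix a pair $\lambda$ of task $i$ with $y:=y_\lambda>0$. For the analysis, color each arrival from $\mathcal N_\lambda$ red independently with probability $y/x_\lambda$.

**Lemma 2.** *Let $g(0)=0$, with $g'$ positive and continuous. Suppose the offers to $i$ are independent Poisson processes, of rate $x_{ij}g'(t)$ for each type $j$ and of rate at most $(b-x_i)g'(t)$ for blanks. Then one of the first $b$ offers is red with probability at least $y\,F(g(1))$.*

*Proof.* Extra blanks can only hurt, so assume that the total rate is $bg'(t)$. On the clock $u=g(t)$, red and non-red offers are independent Poisson processes on $[0,g(1)]$, of rates $y$ and $b-y$. Conditioning on the time of the first red offer gives the probability

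$$
\int_0^{g(1)}y\,\mathrm e^{-yu}\Pr\big[\mathsf{Pois}((b-y)u)\le b-1\big]\,du
=y\int_0^{g(1)}\mathrm e^{-bu}\sum_{\ell=0}^{b-1}\frac{((b-y)u)^\ell}{\ell!}\,du .
$$

The last integrand is non-increasing in $y$, and $y\le\tau$. ☐

## 3. An Adaptive Sampling Policy: SM-C

### 3.1. Second Choices

For each type $j$, give the slack $1-\sum_ix_{ij}$ to a new dummy task adjacent only to $j$. Now $\sum_kx_{kj}=1$. Choose numbers $z_{kij}\ge0$, for real tasks $i$ and all tasks $k\ne i$, such that

$$
\sum_iz_{kij}\le x_{kj},\qquad\sum_kz_{kij}=c\,x_{ij}. \tag{3}
$$

For each $j$, this is a transportation problem, and Hall's condition holds. A single task $i$ demands $cx_{ij}$ and can draw on a supply of $1-x_{ij}$. This suffices because $x_{ij}\le1-1/\mathrm e=1/(1+c)$. Two or more tasks demand at most $c<1$ in total and can draw on the whole supply.

Define the *overlap* $\mu_{ki}=\sum_jz_{kij}$. A number $\mu>0$ is *admissible* if $\mu\ge\mu_{ki}$ for all $k,i$. By (3), $\mu=cb$ is admissible. Since $z_{kij}\le1/\mathrm e$, so is $\mu=d/\mathrm e$ whenever any two tasks share at most $d\ge1$ neighbors.

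For $m>0$, put

$$
R_m(t)=\mathsf E\big[\mathrm e^{-m(t-\sigma)^+}\big],\qquad\theta_m(t)=1-\frac{S(t)}{R_m(t)} .
$$

For $t>0$, the value $\theta_m(t)$ lies in $(0,1)$ and is non-increasing in $m$. Differentiating gives

$$
R_m'=-m(R_m-S)=-m\,\theta_mR_m. \tag{4}
$$

**Algorithm 1** The policy SM-C with an admissible parameter $\mu$.

**Offline Phase:** Solve LP (1) and the problems (3). Give each task $k$ an independent Poisson process of blank offers, of rate $b-x_k$.

**Online Phase:** Every task accepts its first $b$ offers, counting blanks and repeated types. When a worker of type $j$ arrives at time $t$:

1. Draw the label $(k,i)$ with probability $z_{kij}$, or the label $(k,\bot)$ with probability $x_{kj}-\sum_iz_{kij}$.
2. Offer the worker to $k$. These offers and the blanks of $k$ form *stream $k$*.
3. If the label is $(k,i)$ and stream $k$ had at least $b$ points before time $t$, call the worker an *overflow from $k$ to $i$*. Offer it to $i$ with probability $\theta_\mu(t)/\theta_{\mu_{ki}}(t)$ if it is the first such overflow, and with probability $\theta_\mu(t)$ otherwise.

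Task $k$ never accepts its own overflow, so each worker is assigned at most once. Assignment to a dummy task means rejection. By Poisson splitting, the streams are independent Poisson processes of rate $b$.

### 3.2. A Key Lemma and Its Proof

**Lemma 3.** *The overflows from $k$ that are offered to $i$ form independent Poisson processes, of rate $z_{kij}\theta_\mu(t)$ for each type $j$.*

*Proof.* Let $m=\mu_{ki}>0$. After the $b$-th point of stream $k$, overflows to $i$ occur at rate $m$. The first overflow therefore has survival function $R_m$, and by (4) its hazard rate is $m\theta_m(t)$. The later overflows form a fresh Poisson process of rate $m$.

We can thus generate the overflow times as follows. Take a Poisson process of rate $m$, and give its points independent uniform marks $U\in[0,1]$. Let the first overflow be the first point with $U\le\theta_m(t)$, and let every subsequent point be an overflow.

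Given these times, the marks of the overflows are independent. The first is uniform on $[0,\theta_m(t)]$ and the others are uniform on $[0,1]$. Step 3 can therefore be carried out by offering an overflow exactly when $U\le\theta_\mu(t)$.

Since $\theta_\mu\le\theta_m$, *every* point with $U\le\theta_\mu(t)$ is an overflow. The offers are precisely these points, which form a Poisson process of rate $m\theta_\mu(t)$. Their types are independent of the times and of one another, with probabilities $z_{kij}/m$. ☐

### 3.3. Proof of Theorem 1

*Proof.* Fix a real task $i$. The offers that reach it from $k\ne i$ depend only on stream $k$ and on their own coins. They are therefore independent across $k$, and independent of stream $i$. By Lemma 3 and (3), the offers of type $j$ are Poisson with rate $x_{ij}(1+c\,\theta_\mu(t))$, independently across types. By (4), Lemma 2 applies with

$$g(t)=t+c\int_0^t\theta_\mu(u)\,du=t-\frac c\mu\ln R_\mu(t).$$

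Hence $i$ accepts a red worker with probability at least $y_\lambda F(H_\mu)$.

To run the policy with exactly $T$ arrivals, stamp them with the successive points of an independent Poisson process of rate $T$. Reject any worker stamped after time $1$. Let $N\sim\mathsf{Pois}(T)$ be the number of points in $[0,1]$. This run agrees with the Poisson model, except that its last $(N-T)^+$ arrivals are missing.

Independently of $N$, an arrival is red and has $i$ in its label with probability $(1+c)y_\lambda/T$. Also $\mathsf E(N-T)^+=\frac12\mathsf E|N-T|\le\frac12\sqrt T$. By a union bound, $\lambda$ is covered with probability at least $y_\lambda\big(F(H_\mu)-1/\sqrt T\big)$. Summing with weights $w_\lambda$ and applying Lemma 1 gives the claim, since $F\le\int_0^\infty S=1$.

For SM-A, the same argument applies with $g(t)=t$. Arrivals stamped after time $1$ can only add coverage. ☐

## 4. Proof of Theorem 2

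*Proof.* The density of $\sigma$ is $p(u)=b^bu^{b-1}\mathrm e^{-bu}/(b-1)!$. Equation (2) therefore says $(1/h')'=(S(h))'/\mathrm e$, so

$$
1/h'=1-1/\mathrm e+S(h)/\mathrm e. \tag{5}
$$

Multiply by $h'$, integrate over $[0,1]$, and use $\int_0^\infty S=1$. This yields

$$
H-1=c\int_H^\infty S(u)\,du. \tag{6}
$$

The left side increases in $H$ and the right side is positive and decreasing. Thus (6) determines $H$, and $H>1$.

**Case 1.** Here $H_{cb}=1-\frac1b\ln R_{cb}(1)$. For $b=1$, (6) reads $H-1=c\,\mathrm e^{-H}$, which gives $1.17<H<1.18$. On the other hand,

$$R_c(1)=\frac{\mathrm e^{-c}-c/\mathrm e}{1-c}<0.825<\mathrm e^{-0.18},$$

so $H_c>1.18$. For $b=2$, (6) reads $H-1=c\,\mathrm e^{-2H}(1+H)$. The right side is below $0.1294$ at $1.13$, so $H<1.13$. On the other hand,

$$R_{2c}(1)=3\mathrm e^{-2}+\frac{\mathrm e^{-2c}-(3-2c)\mathrm e^{-2}}{(1-c)^2}<0.7710<\mathrm e^{-0.26},$$

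so $H_{2c}>1.13$.

**Case 2.** Let $L=(1-\sigma)^+$, $\delta=\mathsf EL$, and $A=\int_1^HS$. Since $\mathsf E\sigma=1$, we have $\delta=\int_1^\infty S$, and (6) becomes $H-1=c(\delta-A)$. Also $\ln\mathsf E\,\mathrm e^{-\mu L}\le-\mu\delta+\mu^2\mathsf EL^2/2$ and $\mathsf EL^2\le\operatorname{Var}\sigma=1/b$. Hence

$$H_\mu-1\ge c\Big(\delta-\frac\mu{2b}\Big).$$

It suffices to show that $A\ge0.05/\sqrt b$.

The identity $(up(u))'=b(1-u)p(u)$ gives $\delta=p(1)/b=\mathrm e^{-b}b^b/b!$. By Stirling's bounds, $1/\mathrm e\le\delta\sqrt b\le1/\sqrt{2\pi}$. We also use the inequality $S(1)=\Pr[\mathsf{Pois}(b)\le b-1]\ge1/\mathrm e$ (Teicher, 1955). As $p\le b\delta$ on $[1,\infty)$ and $H-1\le c\delta$,

$$c\,S(H)\ge c\Big(\frac1{\mathrm e}-\frac c{2\pi}\Big)>0.16 .$$

Therefore $A\ge(H-1)S(H)\ge0.16\,(\delta-A)$, which gives $A\ge0.137\,\delta\ge0.05/\sqrt b$. ☐

## 5. Proof of Theorem 3

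*Proof.* Take tasks $1,2$ with $b=1$, worker types $1,2$ adjacent to both, and $T-2$ isolated types. Types $1$ and $2$ each have one skill of their own. The skill of type $j$ has weight $1$ for task $j$ and weight $\varepsilon\in(0,1)$ for the other task.

Then $\Delta=1$, $\tau=1-1/\mathrm e$, and $\mathrm{OPT}\ge2\tau$. The unique LP optimum has two *heavy* edges $x_{11}=x_{22}=\tau$ and two *light* edges $x_{12}=x_{21}=1/\mathrm e$.

For $b=1$, the sequences that guide SM-B are

$$\phi_1=1,\qquad\psi_t=\frac1{\tau+\phi_t/\mathrm e},\qquad\phi_{t+1}=\phi_t\Big(1-\frac{\psi_t}T\Big).$$

By (5), this is Euler's scheme for the function $\Phi=\mathrm e^{-h}$. Thus $\phi_t=\Phi(t/T)+o(1)$ uniformly, and $\sum_t\phi_t\psi_t/T\to1-\mathrm e^{-H}=\eta$.

Run SM-B with its attenuation factors capped at one. A safe task is matched in round $t$ with probability at most $\psi_t/T$. By induction, ATT-I leaves each task safe with probability exactly $\phi_t$.

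Let $P_t$ be the probability that both tasks are then safe, and put $q_t=1-P_t/\phi_t$. Consider an edge of LP value $\xi$. Given that its task is safe and its worker arrives, it is sampled with probability $\xi+(1-\xi)q_t$. Its probability of being matched in round $t$ thus falls short of the target $\phi_t\psi_t\xi/T$ by

$$
\frac{\phi_t}T\big[(\psi_t-1)\xi-(1-\xi)q_t\big]^+ . \tag{7}
$$

Let $D$ be the total shortfall of one heavy edge. Expression (7) is non-decreasing in $\xi$, so each task has total shortfall at most $2D$. In any round, a task is therefore unmatched yet declared unsafe with probability at most $2D$. This holds whether the declarations of ATT-I are temporary or permanent. Both tasks are unmatched until type $1$ or $2$ arrives, so

$$P_t\ge(1-2/T)^{t-1}-4D.$$

For $\xi=\tau$, expression (7) equals $\frac1T\big[P_t/\mathrm e-c\phi_t^2/(1+c\phi_t)\big]^+$. Summing over $t$ gives

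$$
\Big(1+\frac4{\mathrm e}\Big)D\ \ge\ \int_0^1\Big[\mathrm e^{-2u-1}-\frac{c\,\Phi(u)^2}{1+c\,\Phi(u)}\Big]^+du-o(1).
$$

Section 4 showed that $H>1.17$, so $\Phi(1)<0.311$. At $u=1$, the bracket therefore exceeds $0.0497-0.0477>0$. By continuity, $D\ge\gamma-o(1)$ for a constant $\gamma>0$ that depends on neither $T$ nor $\varepsilon$. In particular, ATT-II misses its targets.

The policy earns at most $2(\tau\eta-D)+2\varepsilon+o(1)$. With $\varepsilon=\gamma/2$, its ratio is at most $\eta-\gamma/(2\tau)+o(1)$. ☐

## 6. Conclusions and Future Work

The ratio $\eta(\tau,b)$ is the ratio of non-adaptive sampling with the horizon extended from $1$ to $H$. SM-B does not always realize this extension. Thinning the overflow realizes the horizon $H_\mu$ exactly, and this is at least $H$ when $b\le2$ or the overlaps are small.

The main open question is whether some policy achieves $\eta(\tau,b)$ on all instances with $b\ge3$. A second is whether the thinning argument extends to workers of larger capacity.
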